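# Does constant variance identify the transformation and the error distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $\Lambda_o(Y)=m(X)+\varepsilon$, where the increasing function $\Lambda_o$ and the law of $\varepsilon$ are unknown, $\varepsilon$ is independent of a continuous covariate $X$, and $m$ is smooth and nonconstant. We ask whether $\Lambda_o$ is, up to affine maps, the only monotone transformation with a finite fourth moment that makes the conditional variance constant. We prove that it is for normal, logistic and extreme value errors, and for a dense $G_\delta$ set of error densities. It is not for another dense set. In the positive cases, matching conditional variances gives consistent estimators of $\Lambda_o$ and of the error distribution. We also study confidence sets for the transformation that are valid under constant variance, a moment bound and a Lipschitz bound, without independence. At a model with normal errors, their optimal diameter on compact sets is of exact order $(\log\log n/\log n)^{1/2}$.

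## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the transformation model
$$\Lambda_o(Y)=m(X)+\varepsilon. \tag{1.1}$$
Here $\Lambda_o$ is strictly increasing, and $\varepsilon$ is a centered error, independent of $X$, with distribution function $F_\varepsilon$. None of $\Lambda_o$, $m$ and $F_\varepsilon$ is specified parametrically.

Heuchenne, Samb and Van Keilegom (2015) estimate $F_\varepsilon$ when $\Lambda_o$ lies in a parametric family. Like Box and Cox (1964), they motivate the transformation by the wish for constant variance and normality. They select it by the profile likelihood of Linton, Sperlich and Van Keilegom (2008), which rests on the full independence of $\varepsilon$ and $X$. In practice, however, a scale is often chosen by constant variance alone, as in the rule of Bartlett (1947) and the AVAS algorithm of Tibshirani (1988). The residuals then depend on which variance-stabilizing scale was found, unless there is only one.

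Our aim is to find out when there is only one, and how accurately it is determined. Writing a competing transformation as $h\circ\Lambda_o$, we must decide whether
$$E\,h(\mu+\varepsilon)^2-\{E\,h(\mu+\varepsilon)\}^2=c\quad\text{for all }\mu\text{ in an interval} \tag{1.2}$$
forces $h$ to be affine. The equation is quadratic in $h$, so completeness of the location family does not settle it.

We know of no earlier proof of this uniqueness, even for normal errors. The classical theory of variance stabilization is mainly asymptotic; see Curtiss (1943) and Efron (1982). Nonparametric identification and root-$n$ estimation of $\Lambda_o$ were obtained by Horowitz (1996) for linear $m$, and by Chiappori, Komunjer and Kristensen (2015) and Colling and Van Keilegom (2019) for general $m$. These papers assume smoothness, and they compare $\Lambda_o$ only with transformations that also produce independent errors. Neumeyer, Noh and Van Keilegom (2016) and Kloodt (2020) allow a variance function, but keep an independent standardized error. For nonlinear conditional moment restrictions, Chen, Chernozhukov, Lee and Newey (2014) give conditions for local identification. Generic identification in linear problems is studied by Andrews (2017).

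Our uniqueness results are global and assume no smoothness of $h$. For errors with a normal component, the main step is to continue (1.2) to complex $\mu$ and take a square root. This shows that $h$ is more regular than it was known to be, and ultimately that its Fourier transform has compact support. Logistic and extreme value errors are handled by two maximum principles.

Two ingredients are borrowed. The counterexample adapts the theory of dithered quantizers (Gray and Stockham, 1993; Wannamaker, Lipshitz, Vanderkooy and Wright, 2000). The lower bound is a nonlinear version of the moment matching used for normal mixtures, for instance by Wu and Yang (2020).

Section 2 defines the estimator, and Section 3 states the assumptions and results. Section 4 gives examples and describes what remains open. The proofs are in Section 5 and two appendices.

## 2 The estimator

Let $X$ take values in $[0,1]^d$ and $Y$ in an open interval $\mathcal D$. Fix $A>0$. The *constant variance model* $\mathcal H$ consists of all pairs $(Q,\Lambda)$, with $Q$ a law of $(X,Y)$ and $\Lambda$ strictly increasing, such that under $Q$
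$$\operatorname{Var}(\Lambda(Y)\mid X)=1,\qquad E\Lambda(Y)^4\le A,\qquad x\mapsto E(\Lambda(Y)\mid X=x)\text{ is }A\text{-Lipschitz}.$$
No independence is required in $\mathcal H$.

The procedure has two steps. Put $b=1/\lceil n^{1/(2d+2)}\rceil$ and $\tau=b^{-1/8}$. Divide $[0,1]^d$ into cubes $B_j$ of side $b$, and let $n_j$ be the number of $X_i$ in $B_j$. For nondecreasing $\Lambda$, let $\bar\Lambda=(-\tau)\vee\Lambda\wedge\tau$, and let $s_j^2(\Lambda)$ be the empirical variance of the $\bar\Lambda(Y_i)$ with $X_i\in B_j$. Define
$$D_n(\Lambda)=\sum_j\frac{n_j}{n}\,|s_j^2(\Lambda)-1|,$$
$$\mathcal C_n=\Big\{\Lambda\text{ nondecreasing}:\ D_n(\Lambda)\le b^{1/16},\ \ n^{-1}\sum_i\bar\Lambda(Y_i)^4\le A+1\Big\}.$$
In the first step we choose any $\hat\Lambda\in\mathcal C_n$, or $\hat\Lambda=0$ if the set is empty. In the second step we form residuals $\hat\varepsilon_i$ by subtracting from each truncated value of $\hat\Lambda(Y_i)$ the mean of these values in its cube. The estimator of $F_\varepsilon$ is
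$$\hat F(t)=n^{-1}\sum_{i=1}^n 1(\hat\varepsilon_i\le t).$$

## 3 Identification and asymptotic results

### 3.1 Notations

We write $f$ and $\varphi$ for the density and the characteristic function of $\varepsilon$. The variable $Z$ is standard normal, with density $\gamma$. Constants $C$ may change from line to line. For a Borel function $h$, put
$$Ph(\mu)=E\,h(\mu+\varepsilon),\qquad u=Ph,\qquad V=P(h^2)-u^2.$$

We call $f$ **rigid** if the following holds: every nondecreasing $h:\mathbb R\to\mathbb R$ such that, for some nondegenerate interval $I$, $\int_IP(h^4)<\infty$ and $V$ is a.e. constant on $I$, is affine. Rigidity is preserved by invertible affine maps of $\varepsilon$.

Let $\mathcal F$ be the set of densities with mean zero and finite fourth moment. It is complete for the metric $\int(1+t^4)|f_1(t)-f_2(t)|\,dt$. For a nondegenerate compact interval $K\subset\mathcal D$, let
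$$|g|_K=\sup_{y,y'\in K}|g(y)-g(y')|.$$
This is the uniform distance modulo constants. Finally, $r_n=(\log\log n/\log n)^{1/2}$.

### 3.2 Technical assumptions

**(A1)** $X$ has a density on $[0,1]^d$ that is bounded away from zero. The function $m$ is continuously differentiable and not constant.

**(A2)** Model (1.1) holds, $\Lambda_o$ is an increasing bijection of $\mathcal D$ onto $\mathbb R$, $f\in\mathcal F$, and $\operatorname{Var}\varepsilon=1$.

**(A3)** $E\Lambda_o(Y)^4<A$ and $\sup|\nabla m|<A$.

**(A4)** $\varepsilon$ has the law of $\sigma Z+W$, where $\sigma>0$, $W$ is independent of $Z$, and $EW^2<\infty$. The characteristic function $\varphi_W$ has no real zero, and $\log|\varphi_W(\xi)|=o(\xi^2)$ as $|\xi|\to\infty$.

Assumption (A4) is imposed only where it is mentioned. Under (A1), a change of variables near a point where $\nabla m\ne0$ gives an interval $I$ and a constant $c_0>0$ with
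$$\Pr(m(X)\in S)\ge c_0\,\mathrm{Leb}(S)\quad\text{for all Borel }S\subset I. \tag{3.1}$$

### 3.3 Main results

We begin with an exact criterion for errors with a normal component. It does not require monotonicity.

**Theorem 3.1.** *Under (A4), the following are equivalent.*

*(a) Every Borel function $h$ for which $V$ is finite and constant on a set of positive Lebesgue measure is a.e. affine.*

*(b) $\varphi(2\xi)\ne\varphi(\xi)^2$ for every real $\xi\neq0$.*

The next theorem covers the error laws of the normal, proportional odds and proportional hazards models, as well as a topologically generic error law.

**Theorem 3.2.**

*(i) The normal, logistic and extreme value densities are rigid.*

*(ii) The rigid densities contain a dense $G_\delta$ subset of $\mathcal F$.*

*(iii) The densities that are not rigid are also dense in $\mathcal F$.*

**Corollary 3.1.** *Assume (A1) and (A2), and let $f$ be rigid. If $\Lambda$ is nondecreasing, $E\Lambda(Y)^4<\infty$ and $\operatorname{Var}(\Lambda(Y)\mid X)=1$ a.s., then $\Lambda-\Lambda_o$ is constant. In particular, $\Lambda(Y)-E(\Lambda(Y)\mid X)=\varepsilon$.*

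We now turn to the procedure of Section 2.

**Theorem 3.3.**

*(i) $\inf_{(Q,\Lambda)\in\mathcal H}Q^n(\Lambda\in\mathcal C_n)\to1$.*

*(ii) Assume (A1)–(A3), and let $f$ be rigid. Then, for every $K$,*
$$\sup_{\Lambda\in\mathcal C_n}|\Lambda-\Lambda_o|_K=o_P(1),\qquad \sup_t|\hat F(t)-F_\varepsilon(t)|=o_P(1).$$

**Theorem 3.4.** *Assume (A1)–(A3), let $\varepsilon$ be normal, and fix $K$.*

*(i) $\sup_{\Lambda\in\mathcal C_n}|\Lambda-\Lambda_o|_K=O_P(r_n)$.*

*(ii) There is $c>0$ with the following property. If $\mathcal C_n'$ are confidence sets with $\liminf_n\inf_{(Q,\Lambda)\in\mathcal H}Q^n(\Lambda\in\mathcal C_n')\ge1-\alpha$, then under model (1.1)*
$$\liminf_n\Pr\Big(\sup_{\Lambda,\Lambda'\in\mathcal C_n'}|\Lambda-\Lambda'|_K\ge c\,r_n\Big)\ge1-2\alpha.$$

Thus, if some scale gives independent normal errors, stabilizing the variance recovers that scale. Inference that relies on constant variance alone is nevertheless only logarithmically accurate.

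## 4 Examples

**Example 1.** Let $W$ be exponential, or its negative, with mean $a\ne0$, as in stochastic frontier models. Then (A4) holds, and $\varphi(2\xi)=\varphi(\xi)^2$ reads
$$e^{-\sigma^2\xi^2}(1-ia\xi)^2=1-2ia\xi.$$
The imaginary parts agree only at $\xi=0$, so the density is rigid.

**Example 2.** No fixed number of conditional moments identifies $\Lambda_o$ for all error laws. Let $k\ge2$ and
$$\varepsilon=\varepsilon_0+U_1+\dots+U_k.$$
The terms are independent, $\varepsilon_0$ is centered with $k$ finite moments, and the $U_i$ are uniform on $[-\Delta/2,\Delta/2]$. Let $h(x)=x+q(x)$, where $q\neq0$ is smooth and $\Delta$-periodic, with mean zero and $|q'|<1$.

The function $\varphi$ has a zero of order at least $k$ at each nonzero multiple of $2\pi/\Delta$. For $l<j\le k$, all nonconstant Fourier coefficients of $\mu\mapsto E\{\varepsilon^lq(\mu+\varepsilon)^{j-l}\}$ therefore vanish. By the binomial formula,
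$$E\{h(\mu+\varepsilon)-\mu\}^j=E\{\varepsilon+q(U)\}^j,\qquad j\le k,\ \mu\in\mathbb R,$$
where $U$ is an independent copy of $U_1$.

So $h\circ\Lambda_o$ has the same regression function as $\Lambda_o$, and its error has $k$ constant conditional moments. If $k\ge4$ and $q$ is a sine of suitable amplitude, the errors on the two scales have different kurtosis. With normal $\varepsilon_0$, the density $f$ is symmetric, analytic and log-concave.

**What remains open.** We do not characterize all rigid densities. For example, the symmetric two-component normal mixture used by Heuchenne, Samb and Van Keilegom (2015) has, before truncation, a characteristic function with zeros, so Theorem 3.1 does not apply to it. Our results concern the uniqueness of the target of AVAS. They do not address the convergence of that iteration, or the cost of computing an element of $\mathcal C_n$.

## 5 Proofs

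### 5.1 Auxiliary results

Put $\langle x\rangle=1+|x|$ and $\|g\|=\sup_x|g(x)|/\langle x\rangle$. The spectrum of $g$ is the support of its distributional Fourier transform. For a compactly supported $C^2$ function $\chi$, let $\chi(D)$ be the convolution operator that multiplies $e^{i\xi x}$ by $\chi(\xi)$. By Cauchy–Schwarz and Plancherel, its kernel $\kappa$ satisfies $\int\langle x\rangle|\kappa|\le C\|\chi\|_{H^2}$, where $H^2$ is the Sobolev space. Hence
$$\|\chi(D)g\|\le C\|\chi\|_{H^2}\|g\|. \tag{5.1}$$
For nondecreasing $h$, comparing two independent copies of $\varepsilon$ gives
$$V(\mu)\ge\Pr(\varepsilon\le-1)\Pr(\varepsilon\ge1)\{h(\mu+1)-h(\mu-1)\}^2. \tag{5.2}$$

**Proposition 5.1.** *Assume (A4), and let $V=c<\infty$ on a set of positive measure. Then $h$ agrees a.e. with an entire function of compact spectrum. For each real $y$, the function $g=h(\cdot+iy)$ satisfies $\|g\|<\infty$ and $P(g^2)-(Pg)^2=c$ on $\mathbb R$.*

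**Proposition 5.2.** *Let $\varepsilon$ be logistic and $h$ nondecreasing. If $V=c<\infty$ on a set of positive measure, then $h$ is affine.*

**Proposition 5.3.** *The same statement holds when $e^\varepsilon$ is standard exponential.*

**Proposition 5.4.** *Let $\varepsilon=Z$. Fix nondegenerate bounded intervals $I,J$ and $A'<\infty$. There are $C,\delta_0>0$ such that, if $h$ is nondecreasing, $\int_IP(h^4)\le A'$ and $\int_I|V-1|\le\delta\le\delta_0$, then*
$$\sup_{x,x'\in J}|h(x)-h(x')-(x-x')|\le C\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)^{1/2}.$$

**Proposition 5.5.** *Let $\varepsilon=Z$, and let $J$ be bounded. There is $c_1>0$ such that, for every large integer $N$ and $\omega=\sqrt N$, some function*
$$h(x)=x+\frac{\sin\omega x}{2\omega}+s(x)$$
*satisfies $\sup_J|V-v_N|\le N^{-c_1N}$. Here the $v_N$ are constants tending to one, and $|s|,|s'|,|s''|\le Ne^{-N/5}$ on $\mathbb R$.*

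These propositions are proved in Appendix A. The proof of Proposition 5.4 uses Theorem 3.1, which depends only on Proposition 5.1.

### 5.2 Proofs of the main results

**Proof of Theorem 3.1.** For $h(x)=\cos\xi x$,
$$2V(\mu)=1-|\varphi(\xi)|^2+\operatorname{Re}\big[e^{2i\xi\mu}\{\varphi(2\xi)-\varphi(\xi)^2\}\big].$$
So (a) implies (b).

Conversely, assume (b), and let $h$ be as in (a). By Proposition 5.1 its spectrum is compact, and it is symmetric because $h$ is real. If the spectrum is contained in $\{0\}$, then $h$ is a polynomial of at most linear growth, and we are done. Otherwise let $B>0$ be its largest point.

Put $M(y)=\|h(\cdot-iy)\|$ for $y>0$, and fix $\eta\in(0,B)$. Choose $\chi_1\in C_c^\infty(B-\eta,B+\eta)$ with $\chi_1(D)h\ne0$. Applying (5.1) to $h(\cdot-iy)$ with the multiplier $\chi_1(\xi)e^{-y\xi}$ gives
$$M(y)\ge C^{-1}(1+y)^{-2}e^{(B-\eta)y}.$$
For $\chi_2\in C_c^\infty(-\infty,B-2\eta)$, it follows that, as $y\to\infty$,
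$$\|\chi_2(D)h(\cdot-iy)\|\le C(1+y)^2e^{(B-2\eta)y}=o(M(y)). \tag{5.3}$$

Choose $x_y$ with $|h(x_y-iy)|\ge M(y)\langle x_y\rangle/2$, and define
$$G_y(t)=h(x_y+t-iy)/h(x_y-iy).$$
Then $G_y(0)=1$, $\|G_y\|\le2$, and the spectrum of $G_y$ lies in $[-B,B]$. By (5.1), $\|G_y'\|$ is bounded too. Along a sequence $y\to\infty$, the $G_y$ thus converge locally uniformly to a function $G$.

Since $\eta$ was arbitrary, (5.3) shows that the spectrum of $G$ is $\{B\}$. Hence $G(t)=(1+\beta t)e^{iBt}$ for some $\beta\in\mathbb C$. Moreover,
$$P(G_y^2)-(PG_y)^2=c/h(x_y-iy)^2\to0.$$
Dominated convergence gives $P(G^2)=(PG)^2$. Both sides are polynomials times $e^{2iBt}$. Comparing the coefficients of $t^2$ if $\beta\neq0$, or the constant terms if $\beta=0$, we get $\varphi(2B)=\varphi(B)^2$. This contradicts (b). ∎

**Proof of Theorem 3.2.** Part (i) follows from Theorem 3.1 with $W=0$ and from Propositions 5.2 and 5.3. Part (iii) follows from Example 2 with $k=2$ and $\Delta\to0$. It remains to prove (ii).

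We first show that positive rigid densities are dense. Every $f\in\mathcal F$ can be approximated by the density of $\sigma Z+W$, where $W$ has finite support in a lattice $\Delta\mathbb Z$ and weights $p_j$. After a small perturbation, the third cumulant $\kappa_3$ of $W$ is nonzero. Replace $p_j$ by weights proportional to $p_jt^j$, with $t$ close to one. For all but finitely many $t$, the generating function then has no zero on the unit circle. So $|\varphi_W|$ is bounded below, and (A4) holds. A small shift restores the zero mean.

The function $\psi(\xi)=\varphi_W(\xi)^2/\varphi_W(2\xi)$ is real analytic, and $\operatorname{Im}\psi(\xi)=\kappa_3\xi^3+O(\xi^4)$. It is therefore real at only countably many points. Condition (b) fails only if $\psi(\xi)=e^{-\sigma^2\xi^2}$ for some $\xi\ne0$, and this excludes only countably many $\sigma$. Theorem 3.1 now proves the claim.

Next, let $I$ be an interval with rational endpoints, $U$ an independent uniform variable on $I$, and $k\ge1$ an integer. Let $\mathcal E_{I,k}$ be the set of $f\in\mathcal F$ for which some nondecreasing $h$ has $V$ a.e. constant on $I$ and
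$$E\,h(U+\varepsilon)^4\le k,\qquad \inf_{a,a'}E\{h(U+\varepsilon)-a-a'(U+\varepsilon)\}^2\ge1/k. \tag{5.4}$$
Suppose that $f_j\in\mathcal E_{I,k}$, with associated functions $h_j$, converge to a positive density $f$. Monotonicity and the moment bound make the $h_j$ locally uniformly bounded. By Helly's theorem, a subsequence converges a.e. to a nondecreasing $h$.

Truncating $h_j$ at a level $L$ changes its variance function by $O(1/L)$ in $L^1(I)$, uniformly in $j$. The same bound holds for the moments that determine the infimum in (5.4). The truncated quantities converge by dominated convergence and the convergence of $f_j$. The fourth moment bound passes to the limit by Fatou's lemma. Hence $h$ witnesses $f\in\mathcal E_{I,k}$, and $f$ is not rigid.

The closure of $\mathcal E_{I,k}$ thus misses a dense set, so $\mathcal E_{I,k}$ is nowhere dense. The set of densities that vanish a.e. on a given rational interval is also nowhere dense. Let $f$ lie outside all these countably many sets. Then $U+\varepsilon$ has a positive density, so any $h$ as in the definition of rigidity is affine a.e. By monotonicity it is affine everywhere. Baire's theorem completes the proof. ∎

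**Proof of Corollary 3.1.** By (3.1), the function $h=\Lambda\circ\Lambda_o^{-1}$ satisfies the conditions in the definition of rigidity. It is therefore affine, and its slope is one because $\operatorname{Var}\varepsilon=1$. ∎

**Proof of Theorem 3.3.** Define
$$D(\Lambda)=\sum_j\Pr(X\in B_j)\,\big|\operatorname{Var}(\bar\Lambda(Y)\mid X\in B_j)-1\big|.$$
For $(Q,\Lambda)\in\mathcal H$ we have $\operatorname{Var}(\Lambda(Y)\mid X\in B_j)=1+O(b^2)$ and $E\{\Lambda(Y)-\bar\Lambda(Y)\}^2\le A/\tau^2$. Hence $D(\Lambda)=O(b^{1/8})$ uniformly over $\mathcal H$. Part (i) follows from Lemma 1 in Appendix B.

The same lemma shows that, with probability tending to one, $\mathcal C_n$ is contained in the deterministic set
$$\mathcal C_n^*=\{\Lambda\text{ nondecreasing}:\ D(\Lambda)\le2b^{1/16},\ E\bar\Lambda(Y)^4\le A+2\}.$$
Take any $\Lambda_n\in\mathcal C_n^*$, and put $h_n=\bar\Lambda_n\circ\Lambda_o^{-1}$. A rigid density has unbounded support in both directions, since otherwise the identity could be modified on a half-line. So the $h_n$ are locally uniformly bounded.

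Every subsequence therefore has a further subsequence that converges a.e. to a nondecreasing $h$. By the fourth moment bound, $h_n(m(X)+\varepsilon)$ converges in $L^2$. Conditional expectations given the cubes converge in $L^1$ and $L^2$ to conditional expectations given $X$. Thus $\operatorname{Var}(h(m(X)+\varepsilon)\mid X)=1$.

By Corollary 3.1, $h(x)-x$ is constant. By monotonicity, the convergence is locally uniform. Truncation is eventually inactive on $K$, so the first assertion of (ii) follows.

Together with the empirical fourth moment bound, this shows that the truncated values of $\hat\Lambda(Y_i)$ differ from $\Lambda_o(Y_i)$ by a common constant, up to $o_P(1)$ in empirical $L^1$ norm. Averaging within cubes is a contraction in this norm. In the same norm, the cube means of the $\Lambda_o(Y_i)$ are within $O_P(b+(nb^d)^{-1/2})$ of the $m(X_i)$. Hence $n^{-1}\sum_i|\hat\varepsilon_i-\varepsilon_i|=o_P(1)$. The second assertion follows from the Glivenko–Cantelli theorem and the continuity of $F_\varepsilon$. ∎

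**Proof of Theorem 3.4.** (i) Let $\Lambda\in\mathcal C_n^*$ and $h=\bar\Lambda\circ\Lambda_o^{-1}$. Since $|h|\le\tau$, the functions $u^2$ and $P(h^2)$ are $C\tau^2$-Lipschitz, and $u$ is $C\tau$-Lipschitz. Therefore
$$E|V(m(X))-1|\le D(\Lambda)+C\tau^2b\le Cb^{1/16}.$$
By (3.1), Proposition 5.4 applies with $\delta=Cb^{1/16}$ and $J=\Lambda_o(K)$.

(ii) Apply Proposition 5.5 with $J$ the range of $m$, and with the smallest $N$ such that $N^{-c_1N}\le n^{-2}$. Then $1/\omega$ is of order $r_n$. Put $\Lambda_n=v_N^{-1/2}h\circ\Lambda_o$. Define a law $Q_n$ by keeping the law of $X$ and generating $Y$ from
$$h(\Lambda_o(Y))=u(\mu)+\{v_N/V(\mu)\}^{1/2}\{h(\mu+Z)-u(\mu)\},\qquad\mu=m(X).$$
Under $Q_n$, $\operatorname{Var}(\Lambda_n(Y)\mid X)=1$. Also $h(x)-x\to0$ and $u'\to1$ uniformly. By (A3), $(Q_n,\Lambda_n)\in\mathcal H$ for large $n$.

We have $1/3\le h'\le2$ and $|h''|\le\omega$. So the density $p$ of $h(\mu+Z)-u(\mu)$ satisfies $\int\{p(t)+|tp'(t)|\}\,dt\le C\omega$. Rescaling it by $1+O(n^{-2})$ changes it by $O(\omega n^{-2})$ in $L^1$. The total variation distance between $Q_n^n$ and the true law of the sample is thus $O(\omega/n)$.

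Consequently, $\mathcal C_n'$ contains both $\Lambda_o$ and $\Lambda_n$ with probability at least $1-2\alpha-o(1)$. A second difference with step $\pi/\omega$, centered at a maximum of $\sin\omega x$ inside $\Lambda_o(K)$, gives $|\Lambda_n-\Lambda_o|_K\ge1/(C\omega)$. ∎

## Appendix A. Proof of the auxiliary results

**Proof of Proposition 5.1.** By scaling, take $\sigma=1$.

*Step 1: extension to all $\mu$.* Put $g_j(t)=E\,h(t+W)^j$ for $j=1,2$. Then $g_1^2\le g_2$, and
$$P(h^j)(z)=e^{-z^2/2}\int g_j(t)\gamma(t)e^{zt}\,dt.$$
Since $P(h^2)$ is finite at one point, Cauchy–Schwarz shows that $u$ is entire.

For $j=2$ the integral is the Laplace transform of a nonnegative function. In the interior of its interval of convergence, $P(h^2)=u^2+c$ by the identity theorem. Landau's theorem states that a finite abscissa of convergence of such a transform is a singular point (Widder, 1941, Chapter II, §5). As $u^2+c$ is entire, the integral converges and the identity holds on all of $\mathbb C$.

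On the real line, $u'(x)=\operatorname{Cov}(Z,h(x+\varepsilon))$, so $|u'|\le\sqrt c$. Hence $P(h^2)(x)\le C\langle x\rangle^2$. Since $f$ is positive and continuous, also $\int_x^{x+1}h^2\le C\langle x\rangle^2$.

*Step 2: the basic estimate.* Let $g$ be a complex function with $P(g^2)=(Pg)^2+c$ and $P(|g|^2)(x)\le L^2\langle x\rangle^2$ on $\mathbb R$. The equation extends to $\mathbb C$. From $|\gamma(x+it)|=e^{t^2/2}\gamma(x)$ we get
$$|Pg(x+it)|\le\{c+e^{t^2/2}P(|g|^2)(x)\}^{1/2}\le C(1+L)\langle x\rangle e^{t^2/4}. \tag{A.1}$$

Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(\xi-k)=1$. The map $g\mapsto Pg(\cdot-2ik)$ is a convolution with multiplier $\varphi(\xi)e^{2k\xi}$. Therefore
$$\chi(D-k)g=\lambda_k(D)\{Pg(\cdot-2ik)\},\qquad \lambda_k(\xi)=\chi(\xi-k)e^{-2k\xi}/\varphi(\xi).$$
The convolutions may be composed because their kernels are integrable against $\langle x\rangle$.

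The first two derivatives of $\varphi_W$ are bounded. So (A4) gives $\|\lambda_k\|_{H^2}\le\exp\{-3k^2/2+o(k^2)\}$. By (5.1) and (A.1) with $t=-2k$,
$$\|\chi(D-k)g\|\le a_k(1+L),\qquad a_k=\exp\{-k^2/2+o(k^2)\}, \tag{A.2}$$
where $a_k$ does not depend on $g$.

*Step 3: two applications of (A.2).* Put $h_k=\chi(D-k)h$. Each $h_k$ is entire, and (5.1) gives
$$\|h_k(\cdot+iy)\|\le Ce^{(|k|+3)|y|}\|h_k\|.$$
By (A.2) with $g=h$, the series $h=\sum_kh_k$ defines an entire function, and $M(y)=\|h(\cdot+iy)\|$ is locally bounded in $y$.

By analytic continuation, $g=h(\cdot+iy)$ solves the same equation as $h$. Since $E\varepsilon^2<\infty$, Step 2 applies to it with $L=CM(y)$. Thus, for every integer $N$,
$$M(y)\le C_Ne^{(N+3)|y|}+C\{1+M(y)\}\sum_{|k|>N}a_k.$$
Choose $N$ so large that $C\sum_{|k|>N}a_k\le1/2$. Then $M(y)\le Ce^{(N+3)|y|}$ for all $y$. The Paley–Wiener–Schwartz theorem shows that $h$ has compact spectrum. ∎

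**Proof of Proposition 5.2.** Take $f(t)=1/\{4\cosh^2(t/2)\}$. The functions $u$ and $P(h^2)$ are analytic in the strip $|\operatorname{Im}z|<\pi$, so $V=c$ throughout the strip. For $z=x+iy$ this gives
$$\{u(z)-h(x)\}^2+c=\int\{h(x+r)-h(x)\}^2f(r-iy)\,dr. \tag{A.3}$$
We have $|f(r-iy)|=1/\{2(\cosh r+\cos y)\}$. Put $\Omega(r)=\sup_x\{h(x+r)-h(x-r)\}$. By (5.2), $\Omega(r)\le C(1+r)$. Integration by parts yields
$$\operatorname{Im}u(x+iy)=\int\frac{\sin y}{2\{\cosh(t-x)+\cos y\}}\,dh(t). \tag{A.4}$$

Take $y=\pi-\delta$ with $0<\delta\le1$. The kernel in (A.4) is at least $1/(C\delta)$ for $|t-x|\le\delta$. Since $\operatorname{Im}u(z)\le|u(z)-h(x)|$, (A.3) implies
$$\Omega(\delta)^2\le C\delta^2\Big(1+\int_0^1\frac{\Omega(r)^2}{r^2+\delta^2}\,dr\Big).$$
Starting from $\Omega\le C$ on $[0,1]$, we obtain successively $\Omega(\delta)\le C\delta^{1/2}$, $\Omega(\delta)\le C\delta^{3/4}$ and $\Omega(\delta)\le C\delta$. So $h$ is Lipschitz.

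Now let $y\uparrow\pi$. The kernel in (A.4) has mass $y$, decreases in $|t-x|$ and concentrates at $x$. Hence $\operatorname{Im}u(x+iy)\to\pi h'(x)$ for a.e. $x$. By dominated convergence in (A.3), $\{u(z)-h(x)\}^2$ tends to a nonpositive real number. Comparing the two limits,
$$\pi^2h'(x)^2=c+\int\frac{\{h(x+r)-h(x)\}^2}{4\sinh^2(r/2)}\,dr\quad\text{a.e.}$$
We have $\int r^2/\{4\sinh^2(r/2)\}\,dr=2\pi^2/3$. Let $0\le l\le L$ be the essential infimum and supremum of $h'$. Then
$$\pi^2L^2\le c+\tfrac23\pi^2L^2,\qquad \pi^2l^2\ge c+\tfrac23\pi^2l^2.$$
So $L^2\le3c/\pi^2\le l^2$, and $h'$ is constant. ∎

**Proof of Proposition 5.3.** We may assume $c>0$. Put $H(t)=h(\log t)$ and $\nu=dH$ on $(0,\infty)$. With $s=e^{-\mu}$, Hoeffding's covariance formula gives
$$V(\mu)=\iint\{e^{-s(r\vee t)}-e^{-s(r+t)}\}\,\nu(dr)\nu(dt)=s\int_0^\infty e^{-sx}\,\nu^{\otimes2}(T_x)\,dx,$$
where $T_x=\{(r,t):r\vee t<x<r+t\}$. By uniqueness of Laplace transforms,
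$$\nu^{\otimes2}(T_x)=c\quad\text{for a.e. }x>0. \tag{A.5}$$

In particular $V\equiv c$, and (5.2) gives $\nu([t,2t])\le C$ for all $t$. Also $\nu((0,x))^2\ge c$ for arbitrarily small $x$, so $\nu$ has infinite mass near zero. An atom at $r$ would then make $\nu^{\otimes2}(T_x)\to\infty$ as $x\downarrow r$. So $\nu$ has no atoms. The function
$$\Pi(x)=\int_0^xt\,\nu(dt)=xH(x)-\int_0^xH(t)\,dt$$
is therefore continuous, and $a=\sup_x\Pi(x)/x$ is finite and positive.

Integrating (A.5) over $(0,x)$ gives, for every $x$,
$$cx=\iint\min(r,t,x-r,x-t)_+\,\nu(dr)\nu(dt). \tag{A.6}$$
Subtract $x$ times (A.5). For a.e. $x$ we obtain
$$\iint_{T_x}(r+t)\,d\nu^{\otimes2}=\iint_{(0,x)^2}(r\wedge t)\,d\nu^{\otimes2}.$$
The left side is lower semicontinuous in $x$ by Fatou's lemma. The right side equals $2\int_0^x\Pi\,d\nu$, which is finite and continuous. Hence the left side is at most the right side for every $x$. By symmetry in $r$ and $t$, this says that
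$$\int_0^x\{\Pi(x)-\Pi(x-t)-\Pi(t)\}\,\nu(dt)\le0. \tag{A.7}$$

Choose $x_j$ with $\Pi(x_j)/x_j\to a$. By Helly's theorem, a subsequence of $H(x_j\,\cdot)-H(x_j)$ converges to a nondecreasing $\tilde H$. These functions are bounded by $C(1+|\log t|)$. So $\tilde H$ also has constant variance $c$, and everything above applies to it. Its function $\tilde\Pi$ satisfies $\tilde\Pi(t)\le at$, with equality at $t=1$.

The integrand in (A.7) for $\tilde H$ and $x=1$ is thus nonnegative, and it must vanish $\tilde\nu$-a.e. It follows that $\tilde\Pi(t)=at$ on the support of $\tilde\nu$ in $(0,1)$. This equality also holds at $0$ and $1$. Since $\tilde\Pi$ is constant on any gap of the support, there is no gap. Hence $\tilde\nu(dt)=a\,dt/t$ on $(0,1)$. By scale invariance, the measure $a\,dt/t$ satisfies (A.5) and (A.6) with the same constant $c$.

Finally, fix $x$ and put
$$k(r,t)=\frac{\min(r,t,x-r,x-t)_+}{rt},\qquad \bar k(r)=\int k(r,t)\,dt.$$
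The function $k$ is nonincreasing in each variable, and $\bar k$ is strictly decreasing on $(0,x)$. Using $\Pi(t)\le at$ twice,
$$cx=\iint k\,d\Pi\,d\Pi\le a\int\bar k\,d\Pi\le a^2\int\bar k(r)\,dr=cx.$$
Equality in the last inequality forces $\Pi(r)=ar$ on $(0,x)$. As $x$ is arbitrary, $H(t)-a\log t$ is constant. ∎

**Proof of Proposition 5.4.** After a bounded translation, we may assume $0\in I$ and $E\,h(Z)^4\le C$. Put
$$q(x)=h(x)-x,\qquad w=Pq,\qquad \rho(x)^2=\operatorname{Var}q(x+Z).$$
Below, $o(1)$ refers to $\delta\to0$ and is uniform in $h$.

*Step 1: $V$ is close to one on a large disc.* We have $P(h^j)(z)=E\{h(Z)^je^{zZ-z^2/2}\}$. By Cauchy–Schwarz, $V$ is entire and $|V(z)|\le Ce^{|z|^2}$. The $j$th Taylor coefficient of $V-1$ is therefore at most $C(2e/j)^{j/2}$ in modulus.

Let $k=\lfloor\log(1/\delta)/\log\log(1/\delta)\rfloor$, so that $\delta\le k^{-k}$. The Taylor polynomial $p$ of $V-1$ of degree $k$ then satisfies $\int_I|p|\le(C/k)^{k/2}$. Expanding in Legendre polynomials shows that $\sup_{|z|\le r}|p(z)|\le(Cr)^k\int_I|p|$ for $r\ge1$. Take $R=c\sqrt k$ with $c$ small. Adding the Taylor remainder gives
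$$|V(z)-1|\le e^{-R^2}\quad\text{for }|z|\le10R. \tag{A.8}$$

*Step 2: $\sup_{|x|\le9R}\rho(x)=o(1)$.* Take any sequence of functions $h_j$ with $\delta_j\to0$, and points $|x_j|\le9R_j$. Put $g_j=h_j(x_j+\cdot)-Ph_j(x_j)$. By (A.8) and the bound $|u'|\le\sqrt V$, the functions $P(g_j^2)$ are bounded on compact sets.

By Helly's theorem, a subsequence of the $g_j$ converges a.e. The bounds on $P(g_j^2)(\mu\pm1)$ make $g_j(\mu+Z)^2$ uniformly integrable for each $\mu$. So the limit has variance function one. By Theorem 3.1 it is affine with slope one. Hence $\operatorname{Var}\{g_j(Z)-Z\}\to0$, as required.

*Step 3: a local improvement.* Fix $|x|\le9R$. Put $a=w(x)$, $\varrho=\rho(x)+1/R$ and $S(y)=w(x+iy)-a$. Gaussian integration by parts and analytic continuation give
$$V=1+2w'+P\{(q-a)^2\}-(w-a)^2\quad\text{on }\mathbb C.$$
By (A.8), for $|y|\le R$,
$$|S'(y)|\le|S(y)|^2+\varrho^2e^{y^2/2},\qquad S(0)=0.$$

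Define $y_0$ by $e^{y_0^2/2}=\varrho^{-7/4}$. Then $y_0\le R$ for small $\delta$. For $|y|\le y_0$, and as long as $|S|\le1/(2y_0)$, Gronwall's inequality gives
$$|S(y)|\le2y_0\varrho^2e^{y^2/2}. \tag{A.9}$$
The right side is at most $2y_0\varrho^{1/4}$, which is less than $1/(2y_0)$ by Step 2. So (A.9) holds for all $|y|\le y_0$.

For $y_0\le|y|\le R$ we use instead
$$\{iy+S(y)\}^2=P\{(h-u(x))^2\}(x+iy)-V(x+iy).$$
Here $h(x+t)-u(x)=t+\{q(x+t)-a\}$. Expanding the square and applying Cauchy–Schwarz gives
$$|S(y)|\le C(1+|y|)+C\varrho^{1/2}e^{y^2/4}.$$
Combining this with (A.9),
$$\int_{-R}^R|S(y)|e^{-y^2/2}\,dy\le C\big(y_0^2\varrho^2+\varrho^{7/4}+\varrho^{11/8}\big)\le C\varrho^{11/8}.$$

Now $S(y)e^{-y^2/2}$ is the Fourier transform of $G(t)=\{q(x+t)-a\}\gamma(t)$. Monotonicity and $V(x)\le2$ give $|h(x+t)-u(x)|^2\le2/\Pr(Z>|t|)$. Hence $\langle t\rangle G(t)$ is bounded and integrable, and $dG\ge-C\,dt$. Let $\theta(x)$ be the oscillation of $q$ on $[x-1,x+1]$. Lemma 2 yields
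$$\theta(x)\le C\varrho^{11/8}+C/R\le o(1)\rho(x)+C/R. \tag{A.10}$$

*Step 4: conclusion.* For an integer $x$ with $|x|\le R$, summing oscillations over unit intervals gives
$$\rho(x)^2\le E\{q(x+Z)-q(x)\}^2\le C\sum_{|j|\le9R}e^{-2|j-x|}\theta(j)^2+Ce^{-R^2}.$$
The last term accounts for the event $|x+Z|>8R$. Indeed, $|q(x)|\le CR$ by (A.10), and Hölder's inequality gives
$$E\{q(Z)^21(|Z|>8R)e^{xZ-x^2/2}\}\le Ce^{-8R^2+3x^2/2}.$$

Let $\rho_*=\max_{|j|\le9R}e^{-|j|}\rho(j)^2$, the maximum being over integers. By Step 2, the terms with $|j|>R$ are at most $e^{-R}$. The preceding bounds and (A.10) then give $\rho_*\le o(1)\rho_*+C/R^2$. Thus $\rho_*\le C/R^2$, and $\theta(j)\le C/R$ for all integers $j$ in any fixed bounded set. This is the assertion. ∎

**Proof of Proposition 5.5.** Let $k=\lfloor cN\rfloor$, where $c\le1/10$ will be chosen below. Let $\mathcal S$ be the compact convex set of real trigonometric polynomials
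$$s(x)=\sum_{0<|j|\le k}s_je^{ijx/\omega},\qquad \sum_j|s_j|\le e^{-N/5}.$$
Each $s\in\mathcal S$ satisfies the stated derivative bounds. With $q(x)=\sin(\omega x)/(2\omega)$ and $h(x)=x+q(x)+s(x)$, write
$$V=1+\frac1{8N}+2Ps'+G_s,$$
$$G_s=2Pq'+\Big\{\operatorname{Var}q-\frac1{8N}\Big\}+2\operatorname{Cov}(q,s)+\operatorname{Var}s.$$
The variances and covariances are those of the functions evaluated at $\mu+Z$.

The bilinear covariance of $e^{i\xi x}$ and $e^{i\eta x}$ is
$$e^{i(\xi+\eta)\mu}\{e^{-(\xi+\eta)^2/2}-e^{-(\xi^2+\eta^2)/2}\}.$$
On the strip $|\operatorname{Im}\mu|\le\omega/10$, the four terms of $G_s$ are therefore $O(e^{-0.4N})$, $O(e^{-0.8N})$, $O(e^{-0.49N})$ and $O(e^{-0.38N})$. Since $\omega=N/\omega$ and $N$ is an integer, $G_s$ is an analytic function of $\zeta=e^{i\mu/\omega}$. It is bounded by $Ce^{-N/3}$ on $|\zeta-1|\le1/20$.

Let $T_s$ be $\zeta^{-k}$ times the Taylor polynomial of $\zeta^kG_s$ of degree $2k$ at $\zeta=1$. This is the unique trigonometric polynomial of degree at most $k$ in $\mu/\omega$ that agrees with $G_s$ to order $2k$ at $\mu=0$. In particular, it is real. By Cauchy's estimates, the moduli of its coefficients sum to at most $C^ke^{-N/3}$, and
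$$|G_s-T_s|\le C^k|\zeta-1|^{2k+1}\quad\text{for }|\zeta-1|\le1/40. \tag{A.11}$$
The constant $C$ is absolute.

Let $t_s$ be the constant coefficient of $T_s$. Define $\tilde s$, with no constant term, by $2P\tilde s'=t_s-T_s$. Solving this equation multiplies the modulus of each coefficient by at most $\omega e^{k^2/(2N)}$. Hence
$$\sum_j|\tilde s_j|\le\omega C^ke^{-N/3}\le e^{-N/5}$$
if $c$ is small and $N$ is large. So $s\mapsto\tilde s$ maps $\mathcal S$ continuously into itself, and Brouwer's theorem gives a fixed point.

At this fixed point, $V-v_N=G_s-T_s$, where $v_N=1+1/(8N)+t_s\to1$. For $\mu\in J$ we have $|\zeta-1|\le C_J/\sqrt N$. The result follows from (A.11), with $c_1=c/2$. ∎

## Appendix B

**Lemma 1.** *Uniformly over all laws of $(X,Y)$, and with suprema over nondecreasing $\Lambda$,*
$$\sup_\Lambda|D_n(\Lambda)-D(\Lambda)|=O_P(b^{3/4}),\qquad \sup_\Lambda\Big|n^{-1}\sum_i\bar\Lambda(Y_i)^4-E\bar\Lambda(Y)^4\Big|=o_P(1).$$

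**Proof.** Let $d_j$ be the Kolmogorov distance between the empirical and the true law of $Y$ in the cube $B_j$. The function $\bar\Lambda^l$ has total variation at most $2\tau^l$. By integration by parts, the empirical and true variances in $B_j$ differ by at most $C\tau^2d_j$.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $E(d_j\mid n_j)\le Cn_j^{-1/2}$. Hence
$$E\sum_j\Big\{\frac{n_j}{n}d_j+\Big|\frac{n_j}{n}-\Pr(X\in B_j)\Big|\Big\}\le C(nb^d)^{-1/2}\le Cb.$$
The first supremum is thus $O_P(\tau^2b)=O_P(b^{3/4})$. The same argument without cubes bounds the second by $O_P(\tau^4n^{-1/2})=o_P(1)$. ∎

The last lemma is a form of Esseen's smoothing inequality (Feller, 1971, Section XVI.3).

**Lemma 2.** *Let $G$ be real, bounded and integrable, with $G(t')\ge G(t)-L(t'-t)$ for $t'>t$. Then, for every $R>0$,*
$$\sup|G|\le\int_{-R}^R|\hat G(y)|\,dy+CL/R.$$

**Proof.** Let $\eta=\sup|G|$ and $a=16/R$. We may assume $\eta>2La$. The Fejér kernel $\kappa$ with spectrum $[-R,R]$ has mass at least $3/4$ on $[-a,a]$.

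Fix a small $\epsilon>0$. By the one-sided bound, there is an interval of length $2a$ on which $G$ has constant sign and $|G|\ge\eta-\epsilon-2La$. It lies to the right of a near-maximum, or to the left of a near-minimum. At its midpoint,
$$|\kappa*G|\ge\tfrac34(\eta-\epsilon-2La)-\tfrac14\eta.$$
On the other hand, $|\kappa*G|\le(2\pi)^{-1}\int_{-R}^R|\hat G|$. Letting $\epsilon\to0$ proves the lemma. ∎
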